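# A Short Convergence Proof for Decaying Recursive Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The run time guarantee of BISN, the method of Yu et al. (2020) for learning sparse Gaussian graphical models, rests on a convergence theorem for the KL proximal decaying recursive stochastic gradient (DRSG) algorithm. Its proof takes several pages, mostly spent on the accumulated gradient error. In this paper, we prove the theorem from two one-step inequalities. Specifically, we subtract from the mean squared error a multiple of the minibatch variance at the current iterate. The remainder obeys a recursion with no noise term, which can be summed in one line. The argument covers the whole range of step sizes in the original theorem and gives a slightly smaller bound. The $\mathcal O(1/\epsilon^{3/2})$ iteration count and the $\mathcal O(p^2/\epsilon^{3/2})$ run time follow with the original parameters.

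**Keywords:** Variance Reduction, Recursive Gradients, KL Proximal Gradient, Nonconvex Optimization, Gaussian Graphical Models.

## 1. Introduction

Gaussian graphical models describe the conditional dependence among $p$ variables through a sparse precision matrix. To learn this matrix at a cost quadratic in $p$, Yu et al. (2020) maximize a variational bound with DRSG, which samples only a few rows of each matrix product. Their main result (their Theorem 1) bounds the mean squared step of DRSG for every minibatch size, decaying coefficient $r$, and admissible step size. Their iteration count and run time are consequences of it. DRSG uses the same estimator as STORM (Cutkosky and Orabona, 2019), and is closely related to SARAH (Nguyen et al., 2017) and hybrid SGD (Tran-Dinh et al., 2019). Existing analyses of this estimator fall into three groups.

The first group consists of the original proof. It unrolls the error over the entire history, substitutes the result into a descent inequality, exchanges two double sums, and collects the coefficient of each variance, with separate terms at both ends. Together with the iteration count, this occupies five appendices and Eqs. (122)–(185) of Yu et al. (2020). We know of no other proof of the theorem as stated.

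The second group splits the new noise in each iteration by Young's inequality before unrolling. A concise example, for Euclidean proximal steps, is Liu et al. (2020). The third group makes the same split and then adds the error to the objective, forming a Lyapunov function whose weight must be matched to the other parameters. This approach is due to Cutkosky and Orabona (2019). Xu and Xu (2020) extend it to Bregman proximal steps, and Jiang et al. (2026) give a short version for unconstrained problems. Both groups reach the rate $\mathcal O(1/\epsilon^{3/2})$. However, the split loses part of the step size range of the theorem whenever $r>1/2$ (see Section 4).

Table 1: Ingredients of the convergence proofs.

| Proof | Yu et al. | Liu et al. | Xu and Xu; Jiang et al. | This paper |
|---|---|---|---|---|
| Noise term in the error recursion | Yes | Yes | Yes | No |
| Splitting of the noise | No | Yes | Yes | No |
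| Unrolling and double sums | Yes | Yes | No | No |
| Lyapunov weight to be chosen | No | No | Yes | No |
| Gives the theorem as stated | Yes | No | No | Yes |

In this paper, we track only the part of the error that exceeds $1-r$ times the current minibatch variance. Table 1 compares the resulting proof with the earlier ones. Our contributions are:

1. We show that this *excess error* satisfies a recursion with no noise term (Proposition 2).
2. We deduce the main theorem by summing that recursion and a descent inequality (Theorem 1).
3. We recover the iteration count, with an explicit constant, and the run time guarantee (Theorems 2 and 3).

To our knowledge, the use of the excess error is new. The other ingredients are known, and we reprove them. The descent inequality follows Ghadimi et al. (2016) and Khan et al. (2016), the orthogonality of the new noise to the old error is as in Nguyen et al. (2017), and the sampling formula is classical (Cochran, 1977). The elementary identity (12) also appears in Eq. (147) of Yu et al. (2020).

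Section 2 describes the algorithm, and Section 3 states the results. Section 4 explains where the saving comes from, and Section 5 concludes. The complete proof of the main theorem is in Appendices A–C.

## 2. KL Proximal Decaying Recursive Stochastic Gradient (DRSG)

We minimize $F=f+h$ over a convex set $\mathcal M$ in a Euclidean space, starting from $\mu_0\in\mathcal M$. In BISN, $-F$ is the normalized evidence lower bound, and $\mathrm{KL}(\mu,\nu)$ is the divergence between the variational distributions with mean parameters $\mu$ and $\nu$. We work under the assumptions of Yu et al. (2020, Section 4), in the following form:

1. The function $h$ is convex, and $\Delta=F(\mu_0)-\inf_{\mathcal M}F$ is finite.
2. We have $\nabla f=\frac1p\sum_{j=1}^pG_j$, where $p\ge2$ and each $G_j$ is $l$-Lipschitz, with $l>0$. In particular, $f$ is $l$-smooth. For a finite sum $f=\frac1p\sum_jf_j$, one takes $G_j=\nabla f_j$.
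3. For some $\sigma>0$, every iterate satisfies $\frac1p\sum_j\|G_j(\mu_k)-\nabla f(\mu_k)\|^2\le\sigma^2$.
4. For some $\gamma>0$ and all $\mu,\nu\in\mathcal M$, we have $(\mu-\nu)^T\nabla_1\mathrm{KL}(\mu,\nu)\ge\gamma\|\mu-\nu\|^2$, where $\nabla_1$ is the gradient in the first argument.

Let $\mathcal S_1,\mathcal S_2,\dots$ be independent, uniformly distributed subsets of $\{1,\dots,p\}$ of size $s$, and write $G_{\mathcal S}=\frac1s\sum_{j\in\mathcal S}G_j$. Given a step size $\rho>0$ and a decaying coefficient $0\le r<1$, the algorithm sets $R_0=\nabla f(\mu_0)$ and iterates

$$\mu_{k+1}=\operatorname*{argmin}_{\mu\in\mathcal M}\ \mu^TR_k+h(\mu)+\frac1\rho\mathrm{KL}(\mu,\mu_k),\tag{1}$$

$$R_{k+1}=G_{\mathcal S_{k+1}}(\mu_{k+1})+r\big[R_k-G_{\mathcal S_{k+1}}(\mu_k)\big].\tag{2}$$

As in the original, the minimum in (1) is taken to be attained. We break ties by a fixed rule, so each iterate takes finitely many values and all expectations below are finite. Assumption 4 and Eq. (1) correct misprinted arguments in Eqs. (55) and (56) of Yu et al. (2020).

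The scaled step, the gradient error, and the sampling factor are denoted by

$$g_k=\frac{\mu_k-\mu_{k+1}}{\rho},\qquad e_k=R_k-\nabla f(\mu_k),\qquad c=\frac{p-s}{s(p-1)}.$$

For any $c_1>1/(2\gamma)$, the constants of the original theorem are

$$a_0=\gamma-\frac1{2c_1},\qquad a_1=\frac l2,\qquad a_2=\frac{c_1c\,l^2}{2}\,\frac{r}{1-r^2}.\tag{3}$$

## 3. Convergence Analysis and Run Time Guarantee

The assumptions of Section 2 are in force throughout. We begin with the effect of one step on the objective.

**Proposition 1** *For every $k\ge0$,*

$$\rho(a_0-a_1\rho)\|g_k\|^2\le F(\mu_k)-F(\mu_{k+1})+\frac{c_1\rho}{2}\|e_k\|^2.\tag{4}$$

**Proof** Given in Appendix A. ■

It remains to control the error. Let $v_k=\mathbb E\|G_{\mathcal S}(\mu_k)-\nabla f(\mu_k)\|^2$, where $\mathcal S$ is a minibatch independent of $\mu_k$. Define the *excess error*

$$w_k=\max\big\{0,\ \mathbb E\|e_k\|^2-(1-r)v_k\big\}.$$

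Since $e_0=0$, we have $w_0=0$.

**Proposition 2** *For every $k\ge0$, we have $v_k\le c\sigma^2$ and*

$$w_{k+1}\le r^2w_k+rc\,l^2\rho^2\,\mathbb E\|g_k\|^2.\tag{5}$$

**Proof** Given in Appendix B. ■

Summing (4) and (5) over $k$ yields the main theorem.

**Theorem 1** *Let $\rho>0$ satisfy $Q:=a_0-a_1\rho-a_2\rho^2>0$. Let $t\ge1$, and let $\kappa$ be uniform on $\{0,\dots,t-1\}$ and independent of the minibatches. Then*

$$\mathbb E\|g_\kappa\|^2\le\frac{\Delta}{t\rho Q}+\frac{1-r}{2}\,\frac{c\,c_1\sigma^2}{Q}\le\frac{\Delta}{t\rho Q}+\frac{1-r}{1+r}\,\frac{c\,c_1\sigma^2}{Q}.\tag{6}$$

**Proof** Given in Appendix C. ■

The last expression in (6) is exactly the bound (64) of Yu et al. (2020). For $a_2>0$, the condition $Q>0$ is exactly their condition $\rho<(\sqrt{a_1^2+4a_2a_0}-a_1)/(2a_2)$. They also allow $c_1=1/(2\gamma)$, but no step size is then admissible. Next, we insert their choice of parameters, rounding the minibatch size up to an integer.

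**Theorem 2** *Let $\epsilon>0$ and $c_2\in(0,1]$. Choose $c_4>\max\{1,\ a_0\epsilon/(9c_1c_2\sigma^2)\}$, put $c_3=a_0/(9c_1c_2c_4\sigma^2)$, and set*

$$s=\Big\lceil\frac{p}{c_2(p-1)+1}\Big\rceil,\qquad r=\frac{1-c_3\epsilon}{1+c_3\epsilon},\qquad\rho=\frac{a_0}{a_1+\sqrt{a_1^2+3a_2a_0}}.\tag{7}$$

*Then $\mathbb E\|g_\kappa\|^2\le\epsilon$ whenever*

$$t\ge\frac{3l\Delta}{a_0^2\,\epsilon}\Big(1+2c_1c_2\sigma\sqrt{\frac{c_4}{\epsilon}}\Big).\tag{8}$$

*In particular, $\mathcal O(1/\epsilon^{3/2})$ iterations suffice as $\epsilon\to0$.*

**Proof** Given in Appendix D. ■

The step size in (7) equals the original $(\sqrt{a_1^2+3a_2a_0}-a_1)/(3a_2)$, written so as to remain defined when $a_2=0$. Counting the operations in each iteration now gives the run time.

**Theorem 3** *Suppose that the assumptions hold for BISN, with $l$, $\sigma$, $\gamma$, $c_1$, $c_2$, $c_4$ and an upper bound on $\Delta$ independent of $p$. Given the empirical covariance matrix, BISN with the parameters (7) reaches $\mathbb E\|g_\kappa\|^2\le\epsilon$ in $\mathcal O(p^2/\epsilon^{3/2})$ operations.*

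**Proof** Given in Appendix E. ■

The original run time guarantee also treats these constants as independent of $p$ and the empirical covariance as given. We have only made these conditions explicit.

## 4. Contribution of the Excess Error

The new noise in an iteration has the form $x-ry$, where $x$ and $y$ are the errors of one minibatch at two consecutive iterates. The analyses of STORM write it as $r(x-y)+(1-r)x$ and apply Young's inequality. With a general weight $\theta>0$, this gives

$$\mathbb E\|e_{k+1}\|^2\le r^2\,\mathbb E\|e_k\|^2+(1+\theta)r^2c\,l^2\rho^2\,\mathbb E\|g_k\|^2+(1+\theta^{-1})(1-r)^2c\sigma^2.$$

Summing this recursion gives the original bound with $a_2$ multiplied by $(1+\theta)r$ and $\sigma^2$ multiplied by $(1+\theta^{-1})/2$. That suffices for the rate. However, both factors can be at most one only if $r\le1/2$, whereas high accuracy requires $r$ close to one.

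Expanding $\|x-ry\|^2$ exactly avoids this loss, but introduces the two terms $(1-r)v_{k+1}$ and $-r(1-r)v_k$. Yu et al. (2020) carry both through their double sums. In our proof, the first becomes part of $w_{k+1}$ and the second supplies the corresponding part of $w_k$. Hence both disappear before any sum is taken.

The analyses of STORM measure stationarity with the exact gradient, which accounts for some of their length. Our bounds extend to that criterion. For the Bregman divergence of a $\gamma$-strongly convex function, replacing $R_k$ by $\nabla f(\mu_k)$ in (1) changes $g_k$ by at most $\|e_k\|/\gamma$ (Ghadimi et al., 2016, Proposition 1). Moreover, Eq. (14) below and $a_2\rho^2<a_0$ give $\mathbb E\|e_\kappa\|^2=\mathcal O(\epsilon)$ in the setting of Theorem 2.

## 5. Conclusion and Future Work

We proved the convergence theorem for KL proximal DRSG by summing a descent inequality and a recursion for the excess error. The proof uses no property of the divergence beyond Assumption 4, so it applies to other proximal terms as well. Like the original, it takes the smoothness and variance constants of BISN as given. Bounding them in terms of the data would be a useful next step.

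## Appendix A. Proof of Proposition 1

Move from the minimizer $\mu_{k+1}$ toward $\mu_k=\mu_{k+1}+\rho g_k$. The objective in (1) cannot fall below its minimum, and $h$ lies below its chord. The slope at $\mu_{k+1}$ therefore satisfies

$$0\le\rho R_k^Tg_k+h(\mu_k)-h(\mu_{k+1})+g_k^T\nabla_1\mathrm{KL}(\mu_{k+1},\mu_k).$$

By Assumption 4, the last term is at most $-\gamma\rho\|g_k\|^2$. Since $f$ is $l$-smooth,

$$0\le f(\mu_k)-f(\mu_{k+1})-\rho\nabla f(\mu_k)^Tg_k+a_1\rho^2\|g_k\|^2.$$

Adding the two inequalities gives

$$\rho(\gamma-a_1\rho)\|g_k\|^2\le F(\mu_k)-F(\mu_{k+1})+\rho\,e_k^Tg_k.\tag{9}$$

Now (4) follows from $e_k^Tg_k\le\frac{c_1}2\|e_k\|^2+\frac1{2c_1}\|g_k\|^2$. ■

## Appendix B. Proof of Proposition 2

We first recall the sampling formula. For fixed vectors $z_1,\dots,z_p$ with mean $\bar z$,

$$\mathbb E\Big\|\frac1s\sum_{j\in\mathcal S}z_j-\bar z\Big\|^2=cm,\qquad\text{where } m=\frac1p\sum_j\|z_j-\bar z\|^2\le\frac1p\sum_j\|z_j\|^2.\tag{10}$$

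Indeed, the vectors $z_j-\bar z$ sum to zero, so their inner products over distinct pairs average to $-m/(p-1)$. The left side is thus $s^{-2}[sm-s(s-1)m/(p-1)]=cm$. Taking $z_j=G_j(\mu_k)$, conditionally on $\mu_k$, gives $v_k\le c\sigma^2$.

Now let $x$ and $y$ be the values of $G_{\mathcal S_{k+1}}-\nabla f$ at $\mu_{k+1}$ and $\mu_k$, respectively. By (2),

$$e_{k+1}=re_k+(x-ry).$$

The minibatches $\mathcal S_1,\dots,\mathcal S_k$ determine $e_k$, $\mu_k$ and $\mu_{k+1}$, and they are independent of $\mathcal S_{k+1}$. Given them, $x$ and $y$ have mean zero, so $\mathbb E[e_k^T(x-ry)]=0$. Furthermore,

$$\mathbb E\|x\|^2=v_{k+1},\qquad\mathbb E\|y\|^2=v_k,\qquad\mathbb E\|x-y\|^2\le c\,l^2\rho^2\,\mathbb E\|g_k\|^2,\tag{11}$$

where the inequality is (10) with $z_j=G_j(\mu_{k+1})-G_j(\mu_k)$. Expanding both sides verifies the identity

$$\|x-ry\|^2=(1-r)\|x\|^2-r(1-r)\|y\|^2+r\|x-y\|^2.\tag{12}$$

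Consequently,

$$\mathbb E\|e_{k+1}\|^2-(1-r)v_{k+1}\le\big[r^2\,\mathbb E\|e_k\|^2-r(1-r)v_k\big]+rc\,l^2\rho^2\,\mathbb E\|g_k\|^2.\tag{13}$$

The bracket is at most $r^2w_k$, because $r\ge r^2$. Since the right side of (5) is nonnegative, (5) follows. ■

## Appendix C. Proof of Theorem 1

All sums run over $0\le k<t$. Put $A=\sum\mathbb E\|g_k\|^2=t\,\mathbb E\|g_\kappa\|^2$. As $w_0=0\le w_t$, Proposition 2 gives

$$\sum w_k\le\sum w_{k+1}\le r^2\sum w_k+rc\,l^2\rho^2A.$$

By (3), this says that $\frac{c_1}2\sum w_k\le a_2\rho^2A$. Since $\mathbb E\|e_k\|^2\le w_k+(1-r)c\sigma^2$, we obtain

$$\frac{c_1}2\sum\mathbb E\|e_k\|^2\le a_2\rho^2A+\frac{1-r}2\,c\,c_1\sigma^2t.\tag{14}$$

Summing (4), taking expectations, and dividing by $\rho$ therefore yields

$$(a_0-a_1\rho)A\le\frac\Delta\rho+a_2\rho^2A+\frac{1-r}2\,c\,c_1\sigma^2t.$$

Moving $a_2\rho^2A$ to the left and dividing by $tQ$ proves the first inequality in (6). The second holds because $1+r\le2$. ■

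## Appendix D. Proof of Theorem 2

The choices in (7) give $c\le c_2$, $0<r<1$, and $(1-r)/(1+r)=c_3\epsilon$. The step size solves $3a_2\rho^2+2a_1\rho=a_0$, so $Q=(a_0+a_2\rho^2)/2\ge a_0/2$. By Theorem 1,

$$\mathbb E\|g_\kappa\|^2\le\frac{2\Delta}{t\rho a_0}+\frac{2c_1c_2c_3\sigma^2\epsilon}{a_0}=\frac{2\Delta}{t\rho a_0}+\frac{2\epsilon}{9c_4}.\tag{15}$$

From $4r\le(1+r)^2$ we get $r/(1-r^2)\le1/(4c_3\epsilon)$, and hence $3a_2a_0\le\frac{27}8(c_1c_2\sigma l)^2c_4/\epsilon$. Thus

$$\frac{a_0}\rho\le2a_1+\sqrt{3a_2a_0}\le l\Big(1+2c_1c_2\sigma\sqrt{\frac{c_4}\epsilon}\Big).$$

Under (8), the right side of (15) is at most $2\epsilon/3+2\epsilon/9<\epsilon$. ■

## Appendix E. Proof of Theorem 3

We first recall the definition of the BISN update (Yu et al., 2020, Sections 3.3 and 3.4). The precision matrix is $LDL^T$, with $L$ unit lower triangular and $D$ diagonal. Let $M,V$ be the entrywise variational mean and variance of $L$, and let $M_D,V_D$ be those of $D$. Let $S$ be the empirical covariance of the $n$ observations. The symmetric matrix $\Lambda$ has zero diagonal and off-diagonal entries $\bar\omega\bar\lambda_{ij}$, where $\bar\omega$ and $\bar\lambda_{ij}$ are the means of the shrinkage parameters. With $\circ$ denoting the entrywise product, put

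$$C=M\circ M,\qquad B=C+V,\qquad W=M_D^2+V_D,\qquad\bar K=MM_DM^T.$$

The expensive part of the update consists of the four matrices

$$P=(nS+\bar K\circ\Lambda)M,\quad X=\Lambda V,\quad Y=\Lambda C,\quad H=BWB^T-CM_D^2C^T+\bar K\circ\bar K.\tag{16}$$

In terms of these, BISN uses the following derivatives of the expected log joint density:

$$\begin{aligned}
\partial_M&=-PM_D-(MW)\circ X-(MV_D)\circ Y,\\
\partial_V&=-\tfrac n2\operatorname{diag}(S)\operatorname{diag}(M_D)^T-\tfrac12(X+Y)W,\\
\partial_{M_D}&=-\tfrac12\operatorname{diag}(M^TP)-\tfrac n2V^T\operatorname{diag}(S)-\tfrac12M_D\operatorname{diag}\big(V^T(X+2Y)\big),\\
\partial_{V_D}&=-\tfrac14\operatorname{diag}\big(B^T(X+Y)\big),\\
\partial_{\bar\lambda_{ij}}&=-\tfrac12\bar\omega H_{ij},\qquad\partial_{\bar\omega}=-\tfrac12\textstyle\sum_{i<j}\bar\lambda_{ij}H_{ij}.
\end{aligned}$$

Given (16), these cost $\mathcal O(p^2)$ operations, since each remaining matrix product has a diagonal or vector factor, or is needed only on its diagonal. The passage to mean parameters and the step (1) are in closed form for each of the $\mathcal O(p^2)$ variational factors. Counting a scalar special function as one operation, they also cost $\mathcal O(p^2)$.

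The derivatives are affine in the matrices (16). The estimate $G_{\mathcal S}$ is obtained by keeping the rows of these matrices indexed by $\mathcal S$, scaled by $p/s$, and setting the other rows to zero. One row requires a bounded number of vector-matrix products. An iteration evaluates $G_{\mathcal S}$ twice, so it costs $\mathcal O(sp^2)$. This is $\mathcal O(p^2)$, because (7) gives $s\le\lceil1/c_2\rceil$.

Finally, consider the exact gradient $R_0$. BISN starts with $M=I$ and with $V$ a multiple of the strictly lower triangular matrix $T$ of ones. Every product in (16) then reduces to multiplication by diagonal matrices, by $T$, or by $T^T$. The last two amount to running sums along rows, so $R_0$ costs $\mathcal O(p^2)$. Theorem 2 now gives a total of $\mathcal O(p^2/\epsilon^{3/2})$ operations. ■
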